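# The Optimal Size of Linear Models for Smooth Monotone Weighted Complementarity Problems with Positive Weights

Claude

*Autonomous unpublished manuscript*

We determine how large a monotone weighted linear complementarity problem must be to reproduce the solutions of a monotone nonlinear one. The linear model keeps the $n$ original pairs of variables and adds $m$ auxiliary pairs. It must be accurate within $\varepsilon$ for all constant terms and all weights above a fixed positive vector, whenever the solution lies in a fixed cube of the positive orthant. For fixed $n$ and mappings with bounded Hölder norm of order $r>1$, the worst-case value of $m$ has the exact order $\varepsilon^{-n/(2r)}/\sqrt{\ln(1/\varepsilon)}$, and skew-symmetric models attain it. For Lipschitz mappings, the order is $\varepsilon^{-n/2}$ up to a factor $\sqrt{\ln(1/\varepsilon)}$. We also show that an explicit monotone cubic mapping in large dimension $n$ requires $\exp(cn^{1/12})$ auxiliary pairs at a fixed Euclidean accuracy.

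## 1. Introduction

Potra's weighted linear complementarity problem [1] asks for $\sigma,\tau\in\mathbb R^N$ and a free vector $u$ satisfying

$$\sigma,\tau\ge0,\qquad P\sigma+Q\tau+Ru=p,\qquad \sigma\circ\tau=w, \tag{1}$$

where $\circ$ is the componentwise product and $w\ge0$ is given. The linear system in (1) is *monotone* if any two of its solutions satisfy $(\sigma-\sigma')^\top(\tau-\tau')\ge0$, and *skew-symmetric* if equality always holds.

The interest of (1) lies in its ability to express nonlinear models through linear data. Both the Fisher market [1] and the weighted centering problem of Anstreicher [2] take this form. Interior point methods for (1) were developed in [1, 3], and smoothing methods in [4, 5].

Jiang and Huang [6] passed from linear data to a monotone mapping $f:\mathbb R^n\to\mathbb R^n$ and proposed a smoothing Newton method for the resulting weighted complementarity problem (WCP). With the constant term $q$ displayed separately, this problem is

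$$s\ge0,\qquad t=f(s)+q\ge0,\qquad s\circ t=w. \tag{2}$$

Their extension raises a basic question. Can (2) be written in the monotone linear form (1), at least approximately, and how many pairs does this take? For a single instance the question is empty, since the solution could be built into the data. We therefore ask for one linear system that serves all $q$ and $w$, just as one linear system describes a Fisher market for all budgets.

The closest work on monotone mappings is the calculus of convex and conic representations of Nesterov and Nemirovskii [7, Section 7.4] and Juditsky and Nemirovski [8], which treats structured mappings. For convex sets, Ben-Tal and Nemirovski [9] showed that auxiliary variables make polyhedral approximations of the Lorentz cone very small. The size of such a lift is governed by factorizations of the slack matrix [10, 11]. Counting arguments give lower bounds [12–14], and Kwan, Sauermann, and Zhao [15] proved that a random polytope of fixed dimension has a lift whose size is about the square root of its number of vertices. Fawzi [16] obtained superpolynomial lower bounds for approximating the semidefinite cone. In a related direction, norm-constrained networks were recently shown to be dense in the nonexpansive mappings when width and depth are unrestricted [17, 18]. To our knowledge, matching size bounds have not been obtained for monotone complementarity problems.

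Fix $r\ge1$, $L>0$, a vector $\bar w>0$, and numbers $0<\alpha<\beta$. Put $\Omega:=[\alpha,\beta]^n$ and $\Omega':=[\alpha/2,2\beta]^n$. For $r=k+\theta$ with $k$ an integer and $0<\theta\le1$, let $\|\cdot\|_r$ be the norm of $C^{k,\theta}(\Omega')$. Thus $r=1$ is the Lipschitz case.

**Assumption 1.** The mapping $f$ is monotone, $\|f\|_r\le L$, and the weights satisfy $w\ge\bar w$.

Under Assumption 1 with $r>1$, we prove that the worst-case number of auxiliary pairs needed to reproduce all solutions in $\Omega$ within $\varepsilon$ has the exact order

$$\frac{\varepsilon^{-n/(2r)}}{\sqrt{\ln(1/\varepsilon)}}.$$

A piecewise polynomial approximation of $f$ uses about $\varepsilon^{-n/r}$ cells, so the optimal model has fewer pairs than the square root of this number. The mapping need not be a gradient or strongly monotone. For $r=1$, our bounds differ by a factor $\sqrt{\ln(1/\varepsilon)}$. We also prove that the matrix mapping $X\mapsto X^3$ has no accurate linear model of size polynomial in the dimension.

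Several ideas are borrowed. Lemmas 1 and 2 are analogues of the factorization theorems in [10, 11], and Lemma 4 adapts the sharing of factors between distant patches in [15]. Folding comes from [9, 19], and its use with splines from [20]. The logarithmic saving follows Lupanov's principle of local coding [21] (see also [19]). Our treatment of polynomials resembles that of Helton and Nie [22]. The lower bounds use the rounding method of [12–14] and, as in [16], hypercontractivity.

Section 2 defines linear models and develops their construction. Section 3 determines their optimal size, Section 4 treats the cubic mapping, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean norm, and vectors are divided componentwise. For a function $z$, put $\Delta z:=z(x)-z(x')$. A *product* is a function $a(x)b(x')$ with $a,b\ge0$, and a *square* is a function $(\Delta z)^2$ with $z$ real-valued. The positive constants $c,C$ may change from line to line. In Sections 2 and 3 they depend only on $n,r,L,\bar w,\alpha,\beta$, and $\varepsilon$ is sufficiently small in terms of these data. We put $\ell:=\ln(1/\varepsilon)$.

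## 2. Linear Models

Let Assumption 1 hold, and define

$$g(s):=f(s)-\bar w/s.$$

On $\Omega'$ we have $\|g\|_r\le C$ and

$$\Delta x^\top\Delta g\ge\mu|\Delta x|^2,\qquad |\Delta g|\le L_g|\Delta x|, \tag{3}$$

where $\mu:=\min_i\bar w_i/(4\beta^2)$ and $L_g\ge1$ is independent of $f$. A vector $s>0$ solves (2) if and only if $g(s)+q=(w-\bar w)/s$. Our models absorb the fixed part $\bar w$ of the weight.

**Definition 1.** A *linear model of size $m$* consists of a vector $\omega\in\mathbb R^m_+$ and a monotone linear system

$$P(s,a)+Q(y,b)+Ru=p,\qquad s,y\in\mathbb R^n,\quad a,b\in\mathbb R^m, \tag{4}$$

with any number of free variables $u$. To the data $(q,w)$ it assigns the following monotone problem of the form (1):

$$\begin{gathered}s,t,a,b\ge0,\qquad P(s,a)+Q(t-q,b)+Ru=p,\\ s\circ t=w-\bar w,\qquad a\circ b=\omega.\end{gathered} \tag{5}$$

The model is *$\varepsilon$-accurate* if, for all $q\in\mathbb R^n$ and $w\ge\bar w$ such that (2) has a solution $s^*\in\Omega$, problem (5) is solvable and all its solutions satisfy $|s-s^*|\le\varepsilon$.

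The *relation* $T$ of a model is the set of pairs $(s,y)$ that satisfy (4) for some $u$ and some $a,b\ge0$ with $a\circ b=\omega$. Two such pairs $(a,b)$ and $(a',b')$ satisfy

$$-(a_i-a_i')(b_i-b_i')=\Big(\sqrt{a_ib_i'}-\sqrt{a_i'b_i}\Big)^2\ge0. \tag{6}$$

Hence $T$ is monotone.

**Lemma 1.** *Suppose that a model of size $m$ is $\varepsilon$-accurate, where $\varepsilon<\alpha$. Then there are mappings $\hat s:\Omega\to\mathbb R^n$ and $\varphi_i,\psi_i:\Omega\to\mathbb R^2$ such that $|\hat s(x)-x|\le\varepsilon$ and*

$$\Delta\hat s^\top\Delta g=\sum_{i=1}^{n+2m}\big(\varphi_i(x)^\top\psi_i(x')\big)^2. \tag{7}$$

*Proof.* A point $x\in\Omega$ solves (2) with $w=\bar w$ and $q=-g(x)$. Choose a solution of (5) for these data, with components $\hat s(x),t(x),a(x),b(x)$. Since $\hat s(x)>0$, we have $t(x)=0$. Thus (4) holds with $y=g(x)$.

The form $s^\top y+a^\top b$ has $n+m$ positive eigenvalues and is nonnegative on the direction space of (4). On that space it is therefore a sum of at most $n+m$ squared linear forms. So $\Delta\hat s^\top\Delta g+\Delta a^\top\Delta b$ is a sum of $n+m$ squares. Each of these squares, and each of the $m$ terms (6), has the form required in (7). □

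**Lemma 2.** *Let $X$ be a nonempty set, $s,y:X\to\mathbb R^n$, and $\eta\ge0$. Suppose that $\Delta s^\top\Delta y+\eta$ is a sum of $m$ products. Then there is a skew-symmetric model of size $m$, with $\omega=0$, whose relation has the following properties:*

*(a) $(\hat s-s(x))^\top(\hat y-y(x))\ge-\eta/2$ for all $(\hat s,\hat y)\in T$ and $x\in X$.*

*(b) Every vector of $\mathbb R^n$ equals $\hat s+\hat y$ for some $(\hat s,\hat y)\in T$. In particular, $T$ is maximal monotone.*

*Proof.* Write $\Delta s^\top\Delta y+\eta=2a(x)^\top b(x')$ with $a,b:X\to\mathbb R^m_+$. Then $a(x)^\top b(x)=\eta/2$ and $\Delta a^\top\Delta b=-\Delta s^\top\Delta y$. For $\sigma:=(s,a)$ and $\tau:=(y,b)$, this means that $|\Delta(\sigma+\tau)|=|\Delta(\sigma-\tau)|$.

An isometry between subsets of a Euclidean space extends to an affine isometry of that space. Hence all pairs $(\sigma(x),\tau(x))$ satisfy

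$$\sigma-\tau=U(\sigma+\tau)+p \tag{8}$$

for some orthogonal $U$ and some $p$. This skew-symmetric system is our model.

(a) Let $\hat a,\hat b$ be auxiliary vectors for $(\hat s,\hat y)\in T$. By skew-symmetry and $\hat a^\top\hat b=0$, the left-hand side in (a) equals

$$-(\hat a-a(x))^\top(\hat b-b(x))\ge-a(x)^\top b(x)=-\eta/2.$$

(b) We follow the classical quadratic programming argument [23]. The normal vectors of the affine space (8) satisfy $\sigma-\tau=-U(\sigma+\tau)$, and hence $\sigma^\top\tau=0$. Let $\mathcal P$ be the nonempty polyhedron of points $(s,a,y,b)$ satisfying (8) and $a,b\ge0$.

Suppose that the image of $\mathcal P$ under $s+y$ is not $\mathbb R^n$. Then $z^\top(s+y)$ is bounded below on $\mathcal P$ for some $z\ne0$. Linear programming duality gives $\lambda,\lambda'\ge0$ such that $(z,-\lambda,z,-\lambda')$ is a normal vector. Thus $|z|^2+\lambda^\top\lambda'=0$, a contradiction.

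We may therefore prescribe $s+y$ and minimize $a^\top b$ over the corresponding slice of $\mathcal P$. A quadratic function bounded below on a nonempty polyhedron attains its minimum. The optimality conditions give a normal vector $(z,b-\lambda,z,a-\lambda')$ with $\lambda,\lambda'\ge0$ and $\lambda^\top a=\lambda'^\top b=0$. Hence $|z|^2+a^\top b+\lambda^\top\lambda'=0$, so $a^\top b=0$. Finally, a monotone relation $T$ with $I+T$ surjective is maximal. □

**Lemma 3.** *Let $\delta>0$ be sufficiently small, and let every point of $\Omega'$ lie within $\delta$ of a set $X\subset\Omega'$. Suppose that $|\hat g-g|\le\delta$ on $X$ and that $\Delta x^\top\Delta\hat g+\eta$ is a sum of $m$ products on $X\times X$, where $0\le\eta\le\delta^2$. Then there is a $C\delta$-accurate skew-symmetric model of size $m$ with $\omega=0$.*

*Proof.* Take the model of Lemma 2 for $(x,\hat g(x))$. Let $s^*\in\Omega$ solve (2), and let $\mathcal B$ be the closed ball with center $s^*$ and radius $\alpha/4$.

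Let $(\hat s,\hat y)\in T$ with $\hat s\in\mathcal B$. Take a unit vector $e$ in the direction of $\hat y-g(\hat s)$ and a point $x\in X$ within $\delta$ of $\hat s+2\delta e$. Lemma 2(a) gives

$$\delta|\hat y-g(\hat s)|\le(x-\hat s)^\top(\hat y-g(\hat s))\le\delta^2+3\delta|\hat g(x)-g(\hat s)|.$$

Therefore

$$|\hat y-g(\hat s)|\le(4+9L_g)\delta. \tag{9}$$

For $x\in X$, the pair in $T$ with $\hat s+\hat y=x+\hat g(x)$ satisfies $|\hat s-x|\le\delta$, again by Lemma 2(a). So the domain of $T$ meets the interior of $\mathcal B$.

We use three standard facts about maximal monotone operators [24]. Their zero sets are convex. They are surjective if their domains are bounded. A sum of two is maximal monotone if one domain meets the interior of the other.

For $s\ge0$, put $W(s):=\{-t:t\ge0,\ s\circ t=w-\bar w\}$. This operator is maximal monotone, and the $s$-components of the solutions of (5) are the zeros of $T+q+W$. If $N_{\mathcal B}$ denotes the normal cone, the facts above show that $T+q+W+N_{\mathcal B}$ has a zero.

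Let $\hat s$ be any such zero, with corresponding $\hat y\in T(\hat s)$. Since $-g(s^*)-q\in W(s^*)$, monotonicity of $W+N_{\mathcal B}$ gives $(\hat s-s^*)^\top(\hat y-g(s^*))\le0$. By (3) and (9),

$$|\hat s-s^*|\le(4+9L_g)\delta/\mu<\alpha/4.$$

Thus $\hat s$ is a zero of $T+q+W$, and all zeros of this operator in $\mathcal B$ obey the same bound. By convexity, it has no zeros outside $\mathcal B$. □

The next lemma is the source of the square root.

**Lemma 4.** *Let $X$ consist of the integer points of a cube of side $Z\ge1$. Suppose that $v=(s,y):X\to\mathbb R^{2n}$ satisfies*

$$|\Delta v|\le L_0|\Delta x|,\qquad S(x,x'):=\Delta s^\top\Delta y\ge\mu_0|\Delta x|^2,$$

*where $\mu_0>0$. Then $S$ is a sum of at most $C_0Z^{n/2}$ products, where $C_0$ depends only on $n,L_0,\mu_0$.*

*Proof.* Put $h:=\sqrt Z$. Divide $X$ into $O(Z^{n/2})$ blocks of diameter at most $h$, and choose a point $o$ in each block. For $x'$ in the block of $o$, define

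$$\xi(x'):=\left(\frac{v(x')-v(o)}{L_0h},\ \frac{S(o,x')}{L_0^2h^2}\right)\in[-1,1]^{2n+1}.$$

Expanding $S$ about $o$ gives, for every $x\in X$,

$$S(x,x')=S(x,o)+\gamma(x)^\top\xi(x'),\qquad |\gamma(x)|_1\le\sqrt{2n}\,L_0^2h|x-o|+L_0^2h^2.$$

Hence there are constants $\rho\ge1$ and $C_1$ such that

$$\begin{aligned}S(x,o)-|\gamma(x)|_1&\ge\tfrac12\mu_0|x-o|^2&&\text{if }|x-o|\ge\rho h,\\ S(x,o)+|\gamma(x)|_1&\le C_1h^2&&\text{if }|x-o|<\rho h.\end{aligned} \tag{10}$$

Choose $\lambda\ge2\rho$ with $\mu_0(\lambda-\rho)^2\ge2C_1$, and put $\Pi:=\lceil\lambda h\rceil$. For each $x$, at most one $\tilde x\in X$ satisfies $|\tilde x-o|<\rho h$ and $\tilde x\equiv x\pmod\Pi$. Define $\tilde S(x,x'):=S(\tilde x,x')$ if this point exists, and $\tilde S(x,x'):=0$ otherwise.

The resulting function on $X\times X$ is nonnegative and depends on $x$ only through its residue. It is therefore a sum of $\Pi^n=O(Z^{n/2})$ products.

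For $x'$ in one block, $S-\tilde S$ has the form $A(x)+B(x)^\top\xi(x')$. We check that $A\ge|B|_1$.

- If $|x-o|<\rho h$, then $\tilde x=x$, so $A=0$ and $B=0$.
- If $\tilde x$ does not exist, the first line of (10) applies.
- If $\tilde x\ne x$, then $|x-o|\ge(\lambda-\rho)h$. We apply the two lines of (10) to $x$ and $\tilde x$, respectively.

Consequently,

$$A+B^\top\xi=(A-|B|_1)+\sum_i\big[(B_i)_+(1+\xi_i)+(B_i)_-(1-\xi_i)\big]$$

is a sum of $4n+3$ products. Summing over the blocks completes the proof. □

Squares can be converted into products by folding. For real $z,z'$,

$$(z-z')^2-(|z|-|z'|)^2=4z_+z'_-+4z_-z'_+. \tag{11}$$

Put $z_0:=z$ and $z_{i+1}:=|z_i|-2^{-i-1}$. If $|z|\le1$, then $|z_i|\le2^{-i}$, and

$$z^2=\sum_{i<k}\big(2^{-i}|z_i|-4^{-i-1}\big)+z_k^2. \tag{12}$$

**Lemma 5.** *Let $0\le a,b\le1$, $|z|\le1$, and $0<\eta\le1/2$. Then $a(x)b(x')(\Delta z)^2+\eta$ is a sum of $O(\ln(1/\eta))$ products.*

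*Proof.* Take the least $k$ such that $d:=2^{-k}$ satisfies $2d^2\le\eta$. By (11), $(\Delta z)^2-(\Delta z_k)^2$ is a sum of $2k$ products. Moreover,

$$(z_k-z_k')^2+2d^2=z_k^2+z_k'^2+(d-z_k)(d+z_k')+(d+z_k)(d-z_k').$$

So $(\Delta z)^2+\eta$ is a sum of $2k+5$ products. Multiply it by $a(x)b(x')$ and add $\eta[1-a(x)]+\eta a(x)[1-b(x')]$. □

To exploit higher smoothness, we combine small factorizations into larger ones. A *certificate with constant $\Lambda$* for a mapping $G$ on $\mathbb R^k$ is a representation of

$$\Lambda^2|\Delta x|^2-|\Delta G|^2$$

as a sum of products and squares. Its *cost* is the number of products plus $\ell$ times the number of squares.

**Lemma 6.** *For mappings between spaces of dimension at most $C$, the following hold:*

*(a) An affine mapping whose linear part has norm at most $\Lambda$ has a certificate with constant $\Lambda$ and cost $C\ell$. The absolute value has one with constant $1$ and cost $2$.*

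*(b) Certificates for $G_1,G_2$ yield certificates for their composition, their pair, and their sum, with constants $\Lambda_1\Lambda_2$, $(\Lambda_1^2+\Lambda_2^2)^{1/2}$, and $\Lambda_1+\Lambda_2$, respectively. The costs add, up to an extra $C\ell$.*

*(c) Any function $\Theta$ with values in $[-1,1]$ on the integer points of a cube of side $Z\ge1$ extends to $\mathbb R^n$ with a certificate of constant $4$ and cost $C(Z^{n/2}+\ell)$.*

*Proof.* (a) Diagonalize the positive semidefinite quadratic form in the first case, and use (11) in the second.

(b) For $G_2\circ G_1$, multiply the first certificate by $\Lambda_2^2$ and add the second, evaluated at $G_1(x),G_1(x')$. For the pair, add the certificates. For the sum, compose $(G_1/\sqrt{\Lambda_1},G_2/\sqrt{\Lambda_2})$ with $(z,z')\mapsto\sqrt{\Lambda_1}z+\sqrt{\Lambda_2}z'$.

(c) Put $s:=x+\Theta e_1/4$ and $y:=x-\Theta e_1/4$, where $e_1$ is the first unit vector. Since $|\Delta\Theta|\le2|\Delta x|$, Lemma 4 applies with $\mu_0=3/4$. Now apply Lemma 2 with $\eta=0$.

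For each $x\in\mathbb R^n$, choose $(\hat s,\hat y)\in T$ with $\hat s+\hat y=2x$, together with auxiliary vectors $a(x),b(x)$. Then $G:=(\hat s-\hat y)/2$ satisfies

$$|\Delta x|^2-|\Delta G|^2=\Delta\hat s^\top\Delta\hat y=a(x)^\top b(x')+a(x')^\top b(x).$$

At the given integer points, Lemma 2(a) forces $(\hat s,\hat y)=(s,y)$. Hence $4e_1^\top G$ is the required extension. □

For $r>1$, put $r':=(1+\min\{r,2\})/2$, so that $1<r'<\min\{r,2\}$.

**Proposition 1.** *Let $r>1$, and let $F:\Omega'\to\mathbb R$ satisfy $\|F\|_r<\infty$. Then there is $\hat F:\mathbb R^n\to\mathbb R$ with $|\hat F-F|\le C\|F\|_r\varepsilon$ on $\Omega'$ that has a certificate with constant $C\|F\|_{r'}$ and cost at most $C\varepsilon^{-n/(2r)}/\sqrt\ell$.*

*Proof.* The proof has three parts.

*Part 1. A spline expansion.* Let $\chi$ be the tensor product of centered cardinal B-splines of a fixed odd degree $2\rho-1\ge r$. It is nonnegative, even in each coordinate, and zero outside $(-\rho,\rho)^n$, and its integer translates sum to $1$. We use the standard expansion on $\Omega'$ (see [25])

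$$F(x)=\sum_{j\ge0}A_j\sum_{\nu\in\mathbb Z^n}c_{j\nu}\chi(2^jx-\nu),\qquad |c_{j\nu}|\le1, \tag{13}$$

in which $0\le A_j\le C2^{-j\gamma}\|F\|_\gamma$ for both $\gamma=r$ and $\gamma=r'$. It is obtained by extending $F$ to $\mathbb R^n$, taking differences of successive spline quasi-interpolants, and using the stability of B-spline coefficients in the maximum norm.

*Part 2. One level.* We approximate $\Phi(z):=\sum_\nu c_\nu\chi(z-\nu)$, with $|c_\nu|\le1$, within $C\delta$ on $[-Z,Z]^n$. Here $0<\delta<1$, and $\ln Z$ and $\ln(1/\delta)$ are at most $C\ell$. Fix an integer $1\le B\le Z$, and put $E:=\{0,\dots,B-1\}^n$ and $\Pi:=4(\rho+1)B$.

Write $\nu=B\lambda+e$ with $e\in E$, and separate the residues of $\lambda$ modulo $4(\rho+1)$. This splits $\Phi$ into at most $C$ functions. After a translation, each has the form

$$\Phi_0(z)=\sum_{k\in\mathbb Z^n}\sum_{e\in E}c_{k,e}\,\chi(z-\Pi k-e),\qquad |z|_\infty\le CZ.$$

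Let $d(z)$ be the vector of distances from the coordinates of $z$ to $\Pi\mathbb Z$. On $[-2^i\Pi,2^i\Pi]$, one coordinate of $d$ is computed by applying successively

$$|\cdot|,\quad |\cdot-2^{i-1}\Pi|,\quad\dots,\quad|\cdot-\Pi|,\quad \Pi/2-|\cdot-\Pi/2|.$$

On the range that we need, $d$ thus agrees with a mapping that has a certificate with constant $C$ and cost $C\ell^2$. The same holds for

$$\pi(z):=\big(z+\Pi/4-d(z+\Pi/4)\big)/\Pi,$$

where scalars are added componentwise. If $\chi(z-\Pi k-e)\ne0$, then $|z-\Pi k|_\infty\le\Pi/4$, and so $\pi(z)=k$. Therefore

$$\Phi_0(z)=\sum_{e\in E}\chi(d(z-e))\,\Gamma_e\big(\Theta(\pi(z))\big), \tag{14}$$

provided that a table $\Theta$ and decoders $\Gamma_e:\mathbb R\to[-1,1]$ satisfy $\Gamma_e(\Theta(k))=c_{k,e}$ for all integer $k$ with $|k|_\infty\le CZ/B$. We use one of two encodings.

*Direct encoding.* Take $B=1$, $\Theta(k):=c_{k,0}$, and $\Gamma_0(\theta):=(|\theta+1|-|\theta-1|)/2$. Put $K:=1$.

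*Packed encoding.* First round the coefficients toward zero to multiples of $\delta$, which changes $\Phi$ by at most $\delta$. There are then $K\le(3/\delta)^{B^n}$ possible patterns $(c_{k,e})_{e\in E}$. Number them, and put $\Theta(k):=i/K$ if the pattern at $k$ has number $i$.

Let $\Gamma_e$ interpolate the required values at $1/K,\dots,1$ piecewise linearly and be constant on either side. Up to an additive constant, $\Gamma_e(\theta)=\sum_{i=1}^K\gamma_i|\theta-i/K|$ with $|\gamma_i|\le2K$. It therefore has a certificate with constant $2K^2$ and cost $CK\ell$.

In both encodings, we extend $\Theta$ by Lemma 6(c).

It remains to compute $(z,\theta)\mapsto\theta\chi(z)$ in (14). The coordinates of $d$ may be truncated at $\rho$, so we need this function only on $[0,\rho]^n\times[-1,1]$. By the truncated power formula for B-splines and $ab=((a+b)^2-(a-b)^2)/4$, it is built from a fixed number of affine mappings, absolute values, and squarings.

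Replace each squaring by the sum in (12), rescaled to a sufficiently large fixed interval. With $C\ell$ terms, the resulting error is at most $\delta/B^n$. Since $\sum_i2^{-i}=2$, Lemma 6 gives a certificate with constant $C$ and cost $C\ell^3$.

We evaluate (14) by first forming $(z,\Theta(\pi(z)))$, so that the table is used only once. The approximation of $\Phi$ then has error $C\delta$ and a certificate with

$$\text{constant }CB^nK^2,\qquad\text{cost }C(Z/B)^{n/2}+CB^nK\ell^3. \tag{15}$$

*Part 3. Summing the levels.* Put $J:=\lceil r^{-1}\log_2(1/\varepsilon)\rceil$, and discard the levels $j>J$ of (13). For $j=J-i$ with $0\le i\le J$, take $Z=C2^j$ and $\delta=2^{-(r+1)(i+1)}$. The total error is at most

$$C\|F\|_r2^{-Jr}\Big(1+\sum_{i\ge0}2^{-i}\Big)\le C\|F\|_r\varepsilon.$$

Use the direct encoding for $i>\log_2J$. Otherwise use the packed encoding with

$$B:=\left\lfloor\left(\frac{(r'-1)J}{8(r+3)(i+1)}\right)^{1/n}\right\rfloor.$$

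For small $\varepsilon$ we have $1\le B\le Z$, $B^n\le J$, and $K\le2^{(r'-1)J/8}$. Since packed levels have $j\ge J-\log_2J$, every level satisfies $B^nK^2\le C2^{(r'-1)j/2}$. By (15), the constants of the levels sum to at most

$$C\sum_jA_j\,2^j\,2^{(r'-1)j/2}\le C\|F\|_{r'}.$$

The tables cost at most

$$C\sum_{i\le\log_2J}2^{(J-i)n/2}\sqrt{\frac{i+1}{J}}+C\sum_{i>\log_2J}2^{(J-i)n/2}\le\frac{C2^{Jn/2}}{\sqrt J}.$$

All other costs total at most $CJ^52^{J/8}$, which is of smaller order. □

## 3. Optimal Size of Linear Models

We can now prove the main result.

**Theorem 1.** *Fix $n\ge1$, $r\ge1$, $L>0$, $\bar w>0$, and $0<\alpha<\beta$. There are $c,C>0$ such that the following hold for every sufficiently small $\varepsilon$:*

*(a) Every $f$ satisfying Assumption 1 has an $\varepsilon$-accurate skew-symmetric model, with $\omega=0$, of size*

$$m\le\frac{C\varepsilon^{-n/(2r)}}{\sqrt{\ln(1/\varepsilon)}}\quad\text{if }r>1,\qquad m\le C\varepsilon^{-n/2}\quad\text{if }r=1.$$

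*(b) For some $f$ satisfying Assumption 1 and depending on $\varepsilon$, every $\varepsilon$-accurate linear model has size*

$$m\ge\frac{c\,\varepsilon^{-n/(2r)}}{\sqrt{\ln(1/\varepsilon)}}.$$

*Proof.* (a) It suffices to obtain accuracy $C\varepsilon$ and then rescale $\varepsilon$.

*Case 1: $r=1$.* Let $X:=\Omega'\cap\varepsilon\mathbb Z^n$. By (3), Lemma 4 applies to $k\mapsto(k,g(\varepsilon k)/\varepsilon)$. So $\Delta x^\top\Delta g$ is a sum of $C\varepsilon^{-n/2}$ products on $X\times X$. Apply Lemma 3 with $\hat g=g$, $\eta=0$, and $\delta=\sqrt n\,\varepsilon$.

*Case 2: $r>1$.* The admissible mappings $g$ are precompact in the norm $\|\cdot\|_{r'}$, and each is a limit of polynomials in this norm. For a fixed $\kappa>0$, there is thus a finite list of polynomial mappings such that every $g$ satisfies $\|g-g_0\|_{r'}\le\kappa$ for some $g_0$ in the list.

Apply Proposition 1 to the components of $g-g_0$. If $\kappa$ is a sufficiently small constant, we obtain a mapping $G$ that has a certificate with constant $\Lambda:=\mu/2$ and cost

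$$M\le C\varepsilon^{-n/(2r)}/\sqrt\ell.$$

Moreover, $\hat g:=g_0+G$ satisfies $|\hat g-g|\le C\varepsilon$ on $\Omega'$. We have the identity

$$\Delta x^\top\Delta\hat g=\Delta x^\top A(x,x')\Delta x+\frac{\Lambda^2|\Delta x|^2-|\Delta G|^2}{2\Lambda}+\frac{|\Delta(\Lambda x+G)|^2}{2\Lambda}, \tag{16}$$

where $A$ is the symmetric part of $\int_0^1g_0'(x'+\theta\Delta x)\,d\theta-\Lambda I$. The matrix $A$ is polynomial in $(x,x')$. By (3), we may choose $\kappa$ so that $A\succeq(\mu/4)I$.

Divide $\Omega'$ into a fixed number of small cubes. On each pair of cubes, expand

$$A=A_0+\sum_kp_k(x)\tilde p_k(x')A_k$$

about the centers, where $p_k,\tilde p_k$ are monomials in local coordinates ranging over $[-1,1]$. If the cubes are small enough, the spectral norms satisfy $\sum_k\|A_k\|\le\mu/4$. Then

$$A=\Big(A_0-\sum_k\|A_k\|I\Big)+\sum_k\sum_{i,j=\pm1}\frac{1+ip_k(x)}2\,\frac{1+j\tilde p_k(x')}2\,\big(\|A_k\|I+ijA_k\big),$$

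and every matrix in parentheses is positive semidefinite. Including the indicators of the cubes, we see that the first term of (16) is a sum of at most $C$ functions $a(x)b(x')(\Delta z)^2$, with $0\le a,b\le1$ and $z$ linear.

Thus (16) is a sum of at most $M$ products and at most $M/\ell+C$ functions $a(x)b(x')(\Delta z)^2$. Each $z$ may be taken bounded by $C$ on $\Omega'$. For the squares in the certificate this follows, after subtracting a constant from $z$, because every term of the certificate is at most $\Lambda^2|\Delta x|^2$.

Divide $\varepsilon^2$ equally among these functions, rescale, and apply Lemma 5 to each. It follows that $\Delta x^\top\Delta\hat g+\varepsilon^2$ is a sum of at most $C(M+\ell)$ products. Lemma 3 with $X=\Omega'$ proves (a).

(b) We construct many mappings and show that their models must be distinguishable.

*Part 1. A family of mappings.* Let $\zeta$ be a smooth $1$-Lipschitz function supported in the open ball of radius $1/2$ about the origin, with $\zeta(0)>0$. For small $h$, choose $H\ge ch^{-n}$ points $x_\nu\in[\alpha,(\alpha+\beta)/2]^n$ at mutual distances at least $h$. For $\theta\in\{0,1\}^H$, put

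$$f_\theta(x):=\kappa x+\kappa h^r\sum_\nu\theta_\nu\,\zeta\Big(\frac{x-x_\nu}h\Big)e_1.$$

The second term is $\kappa$-Lipschitz, so $f_\theta$ is monotone. For a small constant $\kappa$ independent of $h$, we also have $\|f_\theta\|_r\le L$. Choose $h$ so that

$$\gamma:=\kappa h^r\zeta(0)=40L_g\varepsilon.$$

Then $H\ge c\varepsilon^{-n/r}$.

Suppose that each $f_\theta$ has an $\varepsilon$-accurate model of size at most $m$. Let $g_\theta$ and $\hat s_\theta$ be the corresponding mappings in Lemma 1. Let $X\subset\Omega$ consist of the points $x_\nu$ and $x_\nu+10\varepsilon e_1$.

If $\theta\ne\theta'$, we may assume that $\theta_\nu=1$ and $\theta'_\nu=0$ for some $\nu$. Put $x:=x_\nu$ and $x':=x_\nu+10\varepsilon e_1$. Then $g_\theta(x)-g_{\theta'}(x')$ is within $\gamma/4$ of $\gamma e_1$, while $\hat s_\theta(x)-\hat s_{\theta'}(x')$ is within $2\varepsilon$ of $-10\varepsilon e_1$. Hence

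$$\big(\hat s_\theta(x)-\hat s_{\theta'}(x')\big)^\top\big(g_\theta(x)-g_{\theta'}(x')\big)\le-5\varepsilon\gamma\le-\varepsilon^2. \tag{17}$$

*Part 2. Counting the models.* Every finite set of vectors contains a basis of its span in which all members have coordinates in $[-1,1]$. Indeed, Cramer's rule shows that a basis of maximal volume has this property.

For each $\theta$ and each $i$ in (7), take such a basis for $\{\varphi_i(x):x\in X\}$. Replace $\varphi_i(x)$ by its coordinates and $\psi_i(x')$ by its inner products with the basis vectors, padding with zeros. This preserves (7) on $X\times X$. Since the left-hand side of (7) is at most $C$, all new coordinates are bounded by $C$.

Put $D:=2n+2+4(n+2m)$. For $x\in X$, define vectors in $\mathbb R^D$ by

$$\begin{aligned}U_\theta(x)&:=\big(\hat s^\top g,\ 1,\ -g,\ -\hat s,\ (\varphi_i\otimes\varphi_i)_i\big),\\ V_\theta(x)&:=\big(1,\ \hat s^\top g,\ \hat s,\ g,\ (-\psi_i\otimes\psi_i)_i\big),\end{aligned}$$

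where all functions belong to $\theta$ and are evaluated at $x$. Their entries are bounded by a constant $C_2$. By (7), $U_\theta(x)^\top V_\theta(x')=0$. For the indices and points in (17), however,

$$U_\theta(x)^\top V_{\theta'}(x')\le-\varepsilon^2, \tag{18}$$

because the tensor components contribute a nonpositive amount.

Let the rows of a $D\times D$ matrix $\mathcal A_\theta$ be a basis of maximal volume for $\{U_\theta(x):x\in X\}$, padded with zero rows. Suppose that the entries of $\mathcal A_\theta$ and $\mathcal A_{\theta'}$ differ by at most $\delta:=\varepsilon^2/(2C_2D^2)$. Since $\mathcal A_{\theta'}V_{\theta'}(x')=0$, we obtain

$$|U_\theta(x)^\top V_{\theta'}(x')|\le C_2D^2\delta=\varepsilon^2/2,$$

contrary to (18).

The $2^H$ matrices $\mathcal A_\theta$ are therefore $\delta$-separated in $[-C_2,C_2]^{D^2}$. Hence

$$c\varepsilon^{-n/r}\le H\le CD^2\ln(CD/\varepsilon).$$

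If $D\ge\varepsilon^{-n}$, the assertion is immediate. Otherwise the logarithm is at most $C\ell$, and (b) follows. □

**Remark 1.** The lower bound also applies to models that use $s\circ t=w$ in (5). For such a model, write $t=t'+b'$ and add variables $a'=s$, with $s\circ t'=w-\bar w$ and $a'\circ b'=\bar w$. This gives an equivalent model in the sense of Definition 1 with $n$ more pairs. The same observation applies to Theorem 2 below.

## 4. An Explicit Cubic Problem

Theorem 1 keeps $n$ fixed, and its hard mappings come from counting. We now let $n$ grow and consider a mapping with a short formula. All constants in this section are absolute.

**Problem 1.** Let $n=k(k+1)/2$. Identify $\mathbb R^n$ isometrically with the symmetric $k\times k$ matrices through the coordinates $X_{ii}$ and $\sqrt2X_{ij}$, $i<j$. Let $\Omega=[1,2]^n$, let $s^\circ$ be its center, and take $\bar w=(1,\dots,1)$. Consider (2) with

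$$f(s):=(s-s^\circ)^3,$$

where the power is a matrix power.

This mapping is monotone, since it is the gradient of the convex function $\frac14\operatorname{tr}(s-s^\circ)^4$.

**Theorem 2.** *For all sufficiently large $k$, every $1/20$-accurate linear model of Problem 1 has size at least $\exp(cn^{1/12})$.*

*Proof.* Let $\xi$ be a random symmetric matrix with zero diagonal and independent uniform signs above the diagonal. Let $v$ be an independent uniform vector in $\{-1,1\}^k$. Put

$$X:=\xi/3,\qquad Y:=k^{-1/4}vv^\top/3,\qquad h:=v^\top\xi v/k.$$

Then $s^\circ+X$ and $s^\circ+Y$ belong to $\Omega$. Also $|h|\le k$ and $1\le\mathbb Eh^2\le2$. Let $S(\xi,v)$ be the value of (7) at these two points. We estimate $\mathbb E[Sh]$ in two ways.

*Part 1. A lower estimate.* Write $S=S_0+S_1$, where $S_0:=\operatorname{tr}[(X-Y)(X^3-Y^3)]$. The term $\bar w/s$ and the error of $\hat s$ give

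$$|S_1|\le n+\tfrac1{10}\big(|X^3|+|Y^3|+\sqrt n\big).$$

We have $Y^3=k^{5/4}vv^\top/27$. Counting closed walks gives the usual bounds $\mathbb E\operatorname{tr}\xi^4\le Ck^3$ and $\mathbb E\operatorname{tr}\xi^6\le Ck^4$. The mixed terms of $S_0$ are odd in $\xi$ and have mean zero. Consequently,

$$(\mathbb ES_1^2)^{1/2}\le\frac{k^{9/4}}{270}+Ck^2,\qquad \mathbb ES\le Ck^3,\qquad 0\le S\le Ck^4. \tag{19}$$

The terms $\operatorname{tr}X^4$ and $\operatorname{tr}Y^4$ contribute nothing to $\mathbb E[S_0h]$, since $\mathbb E_vh=0$. The mixed terms give

$$-\mathbb E[S_0h]=\frac{k^{9/4}}{81}\mathbb Eh^2+\frac{2k^{-5/4}}{81}\mathbb E\operatorname{tr}\xi^4\ge\frac{k^{9/4}}{81}.$$

Since $1/81>\sqrt2/270$, the Cauchy–Schwarz inequality yields, for large $k$,

$$|\mathbb E[Sh]|\ge ck^{9/4}. \tag{20}$$

*Part 2. An upper estimate.* Each term of (7) is the square of a function $\Psi(\xi,v)$ of rank at most two. Take its singular value decomposition with respect to the uniform measures:

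$$\Psi=\sigma_1a_1(\xi)b_1(v)+\sigma_2a_2(\xi)b_2(v).$$

Then $\sigma_1^2+\sigma_2^2=\mathbb E\Psi^2$. By (19), $\sigma_i^2a_i(\xi)^2\le\mathbb E_v\Psi^2\le Ck^4$, and likewise $\sigma_i^2b_i(v)^2\le Ck^4$. Expanding the squares gives

$$S=\sum_{j=1}^M\lambda_jF_j(\xi)G_j(v),\qquad M\le4(n+2m),$$

where $\lambda_j>0$ and $\sum_j\lambda_j\le2\mathbb ES\le Ck^3$. The functions $F_j,G_j$ have $L^1$ norms at most $1$ and maximum norms at most $Ck^4/\lambda_j$.

The terms with $\lambda_j\le1/M$ contribute at most $k$ to $|\mathbb E[Sh]|$. For the others, the maximum norms are at most $A:=Ck^4M\ge3$.

Bonami's inequality [26, Chapter 9] states that a real function $F$ on a discrete cube, with Fourier coefficients $\hat F(I)$, satisfies

$$\sum_I(p-1)^{|I|}\hat F(I)^2\le\|F\|_{L^p}^2,\qquad 1<p\le2.$$

For $p=1+1/\ln A$, the $L^p$ norms of our functions are at most $A^{(p-1)/p}\le3$. Their Fourier coefficients of degree $d$ thus have Euclidean norm at most $3(\ln A)^{d/2}$.

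Since $h=\frac2k\sum_{i<i'}\xi_{ii'}v_iv_{i'}$, the expectation $\mathbb E[F_jG_jh]$ pairs the coefficients of degree one of $F_j$ with those of degree two of $G_j$. Hence

$$|\mathbb E[F_jG_jh]|\le\frac{18}k(\ln A)^{3/2}.$$

Summing over $j$ and using (20), we obtain

$$ck^{9/4}\le k+Ck^2\big(\ln(Ck^4M)\big)^{3/2}.$$

Therefore $\ln M\ge ck^{1/6}$ for large $k$. The theorem follows from $M\le4(n+2m)$ and $n\le k^2$. □

## 5. Conclusions

For weights bounded away from zero and solutions in a fixed cube, we determined the worst-case size of a monotone linear model of a monotone WCP. The bounds agree up to constant factors for every smoothness order $r>1$. In this worst case, positive auxiliary weights and general monotone systems give no better order than skew-symmetric systems with zero auxiliary weights. Problem 1 shows that the nonlinear formulation of [6] can nevertheless be superpolynomially smaller than every accurate linear model.

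Our bounds count complementarity pairs. The matrices of the models may be dense, and the constants in Theorem 1 depend on $n$. Two questions remain open: the factor $\sqrt{\ln(1/\varepsilon)}$ between the bounds for $r=1$, and the optimal size for merely monotone mappings when some weights vanish.
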